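# The Price of Hierarchy: Sharp Worst-Case Laws for Hierarchical Approximations of Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical self-attention (HSA) replaces a Softmax attention matrix by the closest matrix that is constant between sibling subtrees of a hierarchy. We ask how close this can be when the hierarchy is chosen as well as possible. Consider heads of dimension $d$ with no attention mask, whose queries equal their keys and have squared norm $B$. For hierarchies with a bounded branching factor, we prove that the worst-case KL-divergence per token is

$$\Lambda(B,d)=\min_{1/2\le a\le 1}\Big[\frac d2\log(2a)+\frac{B(1-a)^2}{2a}\Big],$$

up to an additive $O(\log(2+\min\{B,d\}))$. This equals $B/4$ when $B\le 2d/3$ and rises to *half a bit per dimension* as the temperature goes to zero. The upper bound holds at every context length and is attained by a randomized polynomial-time algorithm. We then turn to arbitrary unmasked heads whose queries and keys have squared norms at most $B$. A sum of $e^{B/2+o(B)}$ binary hierarchical matrices approximates every such head to any fixed mean $\ell_1$ error per row. When dimension and length are unrestricted, this many are also necessary for error at most $1/2$.

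## 1 Introduction

Pooling is one of the simplest ways to make attention cheaper: tokens are grouped, and all members of a group receive the same weight. Amizadeh, Abdali, Li and Koishida [1] put this idea on a variational footing. Given a tree over the tokens, their hierarchical self-attention is the KL-projection of Softmax attention onto the matrices that are constant between sibling subtrees. They compute it by dynamic programming and use it to replace layers of pre-trained models.

Their theorem identifies the closest hierarchical matrix but does not bound its distance from Softmax attention. The elementary bounds are weak. For a head whose queries equal its keys and have squared norm $B$, uniform attention loses at most $2B$ per token. Attending only to oneself loses at most $\log N$, where $N$ is the number of tokens. This leaves open whether every hierarchy must become arbitrarily poor as contexts get longer and attention gets sharper, and how many hierarchies are needed to make the error small.

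We answer both questions in the worst case:

- For unmasked heads with tied, normalized queries and keys, we construct a binary hierarchy that loses at most $\Lambda(B,d)$ per token, plus a logarithmic term. Thus the loss is at most $d/2+O(\log d)$ bits, *at every length and every temperature*.
- We prove a matching lower bound for hierarchies of any depth. Allowing $m$ hierarchies of branching factor $b$ improves the worst case by at most $\log(mb)$, up to the same logarithmic term.
- For arbitrary unmasked heads with squared norms at most $B$, we show that the worst-case number of binary hierarchies needed for a small constant $\ell_1$ error is $e^{B/2+o(B)}$.
- We show that the temperature-free bound needs its assumptions. It fails in the plane if queries and keys are untied, or if the diagonal is masked.

Related work and the sources of our techniques are discussed in Appendix B.

## 2 Representing Hierarchical Approximations

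A *head* consists of queries $q_1,\dots,q_N$ and keys $k_1,\dots,k_N$ in $\mathbb R^d$, with the temperature absorbed into the vectors. Its Softmax matrix is

$$P_{ij}=\frac{e^{s_{ij}}}{Z_i},\qquad s_{ij}=q_i^Tk_j,\qquad Z_i=\sum_{j=1}^N e^{s_{ij}}.$$

**Definition 2.1 (Tied Head).** A head is *tied, of scale $B$*, if $q_i=k_i=x_i$ and $\|x_i\|^2=B$ for all $i$. A *Gaussian head* has logits $s_{ij}=-\|x_i-x_j\|^2/2$ for arbitrary points $x_i\in\mathbb R^d$.

A tied head has the same Softmax matrix as the Gaussian head on its points. Shared queries and keys are used, for example, in [6, 7].

**Definition 2.2 (Hierarchical Matrix).** A *hierarchy of branching factor $b$* is a rooted tree whose leaves are the tokens and whose internal nodes have between $2$ and $b$ children. We identify a node with its set of leaves. A non-negative matrix is *hierarchical* for this tree if it is constant on $A\times A'$ for every ordered pair of distinct siblings $A,A'$.

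This is the block constraint of [1]. For a row-stochastic matrix $\Theta$ and a hierarchy $h$, put

$$\mathcal L(\Theta)=\frac1N\sum_{i=1}^N D_{KL}(\Theta_{i,\cdot}\,\|\,P_{i,\cdot}),\qquad \mathcal L(h)=\min_\Theta\mathcal L(\Theta),$$

where the minimum is over the stochastic matrices that are hierarchical for $h$. This is the HSA objective with two changes. There is no hierarchy-dependent position term, and a token may attend to itself, as in standard attention. Section 3.4 treats the masked diagonal used in [1].

**Definition 2.3 (Price of Hierarchy).** $\mathrm{Price}_b(B,d)$ is the supremum of $\min_h\mathcal L(h)$ over all $N$ and all tied heads of dimension $d$ and scale $B$. The minimum is over hierarchies of branching factor $b$.

Our lower bounds use only one property of hierarchical matrices. We say that $\Theta$ has *overlap* at most $M$ if

$$\Theta=\sum_w u_wv_w^T,\qquad u_w,v_w\ge0,$$

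where each token lies in the support of at most $M$ of the $u_w$ and at most $M$ of the $v_w$. Overlap is subadditive and does not increase when rows or columns are rescaled. Linear attention with $M$ non-negative features has overlap at most $M$.

**Proposition 2.4 (Overlap of a Hierarchy).** *A hierarchical matrix of branching factor $b$ has overlap at most $1+2b\log N$, whatever the depth of its hierarchy.*

*Proof.* See Appendix D.1. ∎

## 3 The Price of Hierarchy

### 3.1 Softmax Attention as an Average of Clusters

Suppose each token attends uniformly to its own cluster $C$. For Gaussian logits, the mean loss over $C$ is

$$\frac1{|C|}\sum_{i\in C}\log Z_i-\log|C|+\min_w\frac1{|C|}\sum_{i\in C}\|x_i-w\|^2. \tag{1}$$

So a cluster charges a token $\|x_i-w\|^2$, while Softmax attention charges only $\|x_i-x_j\|^2/2$. We can convert one charge into the other by choosing the center at random. For $a\in[1/2,1]$, let $\nu_a$ be the law of

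$$w=a\,x_J+\sqrt{a-\tfrac12}\;g,$$

where $J$ is a uniform token and $g$ is an independent standard Gaussian vector.

**Proposition 3.1 (Random Centers).** *For a tied head of scale $B$ and every token $i$,*

$$\mathbb E_{w\sim\nu_a}e^{-\|x_i-w\|^2}=(2a)^{-d/2}\,e^{-B(1-a)^2/(2a)}\cdot\frac1N\sum_{j}e^{-\|x_i-x_j\|^2/2}.$$

*For $a=1$, the identity holds for arbitrary points.*

*Proof.* See Appendix D.2. ∎

The largest prefactor is $e^{-\Lambda}$, where

$$\Lambda=\Lambda(B,d)=\min_{1/2\le a\le1}\Big[\frac d2\log(2a)+\frac{B(1-a)^2}{2a}\Big]. \tag{2}$$

The derivative in $a$ has the sign of $da-B(1-a^2)$, which gives two regimes. If $B\le2d/3$, the minimizer is $a=1/2$ and $\Lambda=B/4$. Otherwise it solves $a/(1-a^2)=B/d$, and $\Lambda$ increases with $B$ towards

$$\Lambda(\infty,d):=\frac d2\log2.$$

### 3.2 The Exact Law

Below, $c$ denotes a sufficiently large absolute constant.

**Theorem 3.2 (Every Tied Head Has a Good Hierarchy).** *Given a tied head of dimension $d$ and scale $B$, a randomized polynomial-time algorithm returns, with probability at least $1/2$, a binary hierarchy $h$ with*

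$$\mathcal L(h)\le\Lambda(B,d)+c\log\big(2+\min\{B,d\}\big).$$

*The same statement holds for every Gaussian head, with $B=\infty$.*

*Proof.* See Appendices C and D.3. ∎

**Theorem 3.3 (No Hierarchy Does Better).** *For every $d\ge1$ and $B>0$ there is a tied head of dimension $d$ and scale $B$ with the following property. If a stochastic matrix $\Theta$ is a sum of $m$ hierarchical matrices, each with its own hierarchy of branching factor $b$, then*

$$\mathcal L(\Theta)\ge\Lambda(B,d)-\log(mb)-c\log\big(2+\min\{B,d\}\big).$$

*This remains true if the rows and columns of each summand are rescaled by non-negative factors.*

*Proof.* See Appendix D.4. ∎

Together, the two theorems give, for every $b\ge2$,

$$\boxed{\ \mathrm{Price}_b(B,d)=\Lambda(B,d)+O\big(\log b+\log(2+\min\{B,d\})\big).\ }$$

Since $\Lambda$ has order $\min\{B,d\}$, the error term is of lower order whenever $\min\{B,d\}\to\infty$ and $\log b=o(\min\{B,d\})$.

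The matrix that proves Theorem 3.2 is block diagonal. In the worst case, therefore, nested scales and token-dependent gates gain only a logarithmic term over a well-chosen flat partition.

The price is already paid when logits have order $\log N$. Appendix D.4 gives an explicit tied head with $B\approx0.84\log N$ on which every binary hierarchy loses at least $B/4-O(\log\log N)$ per token.

### 3.3 Generalizing to Arbitrary Heads

A bounded KL-divergence need not be small enough to reproduce a layer's output. For that purpose we allow several hierarchies and measure

$$\mathrm{err}(\Theta)=\frac1N\sum_{i,j}|\Theta_{ij}-P_{ij}|.$$

This bounds the mean output error for every choice of value vectors of norm at most $1$. Queries and keys may now be unrelated.

**Theorem 3.4 (The Number of Hierarchies).** *Let $B\ge1$ and $0<\epsilon\le1/2$.*

*(a) For every head with $\|q_i\|^2,\|k_j\|^2\le B$, of any dimension and length, there is a sum $\Theta$ of $m$ binary hierarchical matrices with $\mathrm{err}(\Theta)\le\epsilon$ and*

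$$\log m\le \frac B2+c\sqrt{B\log(1/\epsilon)}+c\log(1/\epsilon).$$

*(b) There is a tied head of scale $B$, with $d=\lceil B^{4/3}\rceil$ and $N=2^d$, for which every sum of $m$ hierarchical matrices of branching factor $b$ with error at most $1/2$ satisfies*

$$\log(mb)\ge\frac B2-cB^{2/3}.$$

*Proof.* See Appendices D.5 and D.6. ∎

### 3.4 The Role of the Assumptions

Masking the diagonal means setting $s_{ii}=-\infty$, as in [1].

**Proposition 3.5 (Untying and Masking).**

*(a) Fix $N>b\ge2$. There are heads in $\mathbb R^2$ with $\|q_i\|^2=\|k_j\|^2=B$ for which the best hierarchy of branching factor $b$ has loss tending to infinity as $B\to\infty$. The same holds for tied heads with a masked diagonal.*

*(b) With a masked diagonal, Theorem 3.3 still holds. For fixed finite $B$ and $d$, the bound of Theorem 3.2 holds with an additional $o(1)$ as $N\to\infty$.*

*Proof.* See Appendix D.7. ∎

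## 4 Conclusions

For tied heads, the worst-case cost of the block constraint is $B/4$ at high temperature and saturates at half a bit per dimension, up to logarithmic terms. It stays bounded as the context grows. For general heads, making the error small takes $e^{B/2+o(B)}$ hierarchies in the worst case.

We leave open the sharp price of a single hierarchy for untied heads, and the exact trade-off between loss and the number of hierarchies in the intermediate range.

## References

[1] S. Amizadeh, S. Abdali, Y. Li, K. Koishida. Hierarchical self-attention: Generalizing neural attention mechanics to multi-scale problems. arXiv:2509.15448, 2025.

[2] S. Amizadeh, B. Thiesson, M. Hauskrecht. Variational dual-tree framework for large-scale transition matrix approximation. UAI, 2012.

[3] Z. Zhu, R. Soricut. H-Transformer-1D: Fast one-dimensional hierarchical attention for sequences. ACL, 2021.

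[4] G. Cirrincione. Hierarchical kernel transformer: Multi-scale attention with an information-theoretic approximation analysis. arXiv:2604.08829, 2026.

[5] N. Amsel et al. Quasi-optimal hierarchically semi-separable matrix approximation. arXiv:2505.16937, 2025.

[6] N. Kitaev, Ł. Kaiser, A. Levskaya. Reformer: The efficient transformer. ICLR, 2020.

[7] H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. ICML, 2021.

[8] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.

[9] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.

[10] Z. Huang, G. Chen. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.

[11] T. Schröder, L. Mackey. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056, 2026.

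[12] R. Blahut. Computation of channel capacity and rate-distortion functions. IEEE Trans. Inf. Theory, 1972.

[13] J. Ziv. On universal quantization. IEEE Trans. Inf. Theory, 1985.

[14] R. Zamir, M. Feder. On universal quantization by randomized uniform/lattice quantizers. IEEE Trans. Inf. Theory, 1992.

[15] E. Halperin, R. Karp. The minimum-entropy set cover problem. Theoret. Comput. Sci., 2005.

[16] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[17] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

[18] K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.

[19] A. Becker, L. Ducas, N. Gama, T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. SODA, 2016.

[20] M. Charikar, P. Siminelakis. Multi-resolution hashing for fast pairwise summations. FOCS, 2019.

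[21] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA, 2017.

[22] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[23] R. Ellis, K. Wang. Limit theorems for the empirical vector of the Curie–Weiss–Potts model. Stochastic Process. Appl., 1990.

[24] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

## A Notations

| Notation | Description |
|---|---|
| $N,\ d,\ B$ | Number of tokens, head dimension, squared norm |
| $b,\ m,\ M$ | Branching factor, number of hierarchies, overlap |
| $P,\ \Theta$ | Softmax matrix and its approximation |
| $\mathcal L,\ \mathrm{err}$ | Mean KL-divergence and mean $\ell_1$ error per row |
| $H,\ I$ | Shannon entropy and mutual information |
| $\log$ | Natural logarithm |

## B Related Work

**Hierarchical approximation**: KL-projection onto block-constrained transition matrices appears in [2] and was brought to attention in [1]. Other multi-scale attention mechanisms include [3, 4]. For hierarchical low-rank matrices, [5] proves guarantees relative to the best approximation on a fixed tree. We know of no earlier determination of the worst-case loss of the best hierarchy.

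**Fast attention**: The algorithms of [8, 9, 10, 11] approximate the attention output using polynomials, range searching or coresets. They are not confined to hierarchical matrices. Our lower bounds concern representations of the attention matrix and are not running-time lower bounds.

**Quantization**: Expression (1) is an entropy-constrained quantization objective, and the test channel in Appendix D.3 has the form used by Blahut [12]. Bounds of a constant number of bits per dimension are classical in universal quantization [13, 14]. There the benchmark is an optimal quantizer or the rate-distortion function, whereas ours is the Softmax partition function. Our rounding adapts greedy minimum-entropy set cover [15]; see [16] for another way to round a channel with logarithmic loss. The auxiliary variable in Lemma D.1 is of the kind introduced by Wyner [17].

**Features and hashing**: Theorem 3.4(a) starts from the positive features of [18] and thresholds them, in the spirit of Gaussian filters [19] and multi-resolution hashing [20]. Using hypercontractivity to limit space partitions, as in Theorem 3.4(b), is standard in near-neighbor lower bounds [21].

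## C Efficient Construction of the Hierarchy

**Algorithm 1.** The input is $x_1,\dots,x_N$ and $B$, with $B=\infty$ for a Gaussian head.

1. Let $a$ be the minimizer in (2), or $a=1$ if $B=\infty$. If $\Lambda\ge\log N$, return any binary hierarchy.
2. Draw $T=\lceil8Ne^{\Lambda}\log(4N)\rceil$ independent centers from $\nu_a$. The *candidates* are these centers and the points $x_i$.
3. If $B\le d$, put all tokens in one *region*. Otherwise, group them into regions by a grid of cubes of side $d^2$ with a uniformly random shift.
4. In each region, while unassigned tokens remain, choose a candidate $w$ and $r\ge0$ maximizing
$$g=e^{-r}\cdot\#\{\text{unassigned } i\text{ in the region}:\|x_i-w\|^2\le r\}.$$
Make these tokens a cluster, and give each the score $g_i=g$.
5. Return a binary hierarchy in which every cluster is a node.

We have $T=O(N^2\log N)$, and only $N$ values of $r$ need to be examined for each candidate. The algorithm therefore uses polynomially many real arithmetic operations and Gaussian samples.

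## D Proofs

### D.1 Proposition 2.4: Overlap of a Hierarchy

We use induction on $N$; the case $N=1$ is clear. Descend from the root, always into a largest child, and stop at the first node $A$ with $|A|\le N/2$. Then $|A|>N/(2b)$.

By the block constraint, the rows in $A$ agree on the columns outside $A$, and the columns in $A$ agree on the rows outside $A$. The blocks $A\times A^c$ and $A^c\times A$ thus have rank at most one, and together they add $1$ to the overlap.

The two principal submatrices are hierarchical for the restricted trees, and each has at most $N(1-\frac1{2b})$ tokens. The overlap is therefore at most

$$2+2b\log\Big(N\big(1-\tfrac1{2b}\big)\Big)\le1+2b\log N.\qquad∎$$

### D.2 Proposition 3.1: Random Centers

For $\tau\ge0$, Gaussian integration gives

$$\mathbb E\,e^{-\|y-\sqrt\tau g\|^2}=(1+2\tau)^{-d/2}e^{-\|y\|^2/(1+2\tau)}.$$

Take $\tau=a-1/2$ and $y=x_i-ax_j$. For equal norms,

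$$\|x_i-ax_j\|^2=a\|x_i-x_j\|^2+B(1-a)^2,$$

and for $a=1$ no assumption on the norms is needed. Averaging over $j$ proves the identity. ∎

### D.3 Theorem 3.2: The Upper Bound

We use Gaussian logits, so $1\le Z_i\le N$. If $\Lambda\ge\log N$, the identity matrix has loss at most $\Lambda$. Otherwise, let $\Theta$ attend uniformly within the clusters of Algorithm 1. It is stochastic and hierarchical for the returned tree.

Let $X$ be a uniform token and $G$ its region. A cluster formed with $(w,r)$ has $\log g=\log|C|-r$, so (1) gives

$$\mathcal L(\Theta)\le\mathbb E\log Z_X-\mathbb E\log g_X. \tag{3}$$

**The test channel**: Let $\hat\nu$ be the empirical law of the sampled centers, and put $y_i=\mathbb E_{w\sim\hat\nu}e^{-\|x_i-w\|^2}$. By Proposition 3.1, $y_i$ is an average of $T$ independent variables in $[0,1]$ with mean $e^{-\Lambda}Z_i/N\ge e^{-\Lambda}/N$. By the Chernoff and union bounds, with probability at least $3/4$,

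$$y_i\ge\frac{e^{-\Lambda}Z_i}{2N}\quad\text{for all }i.$$

Fix such a sample. Define a random center $W$ by

$$\Pr(W=w\mid X=i)=\hat\nu(w)\,e^{-\|x_i-w\|^2}/y_i,$$

and let $D=\mathbb E\|x_X-W\|^2$. Comparing with the reference law $\hat\nu$ gives $I(X;W)\le-D-\mathbb E\log y_X$. Hence

$$H(X\mid W)-D\ge\mathbb E\log Z_X-\Lambda-\log2. \tag{4}$$

**The greedy step**: For every region $G$, candidate $w$ and $r,\lambda\ge0$,

$$\#\{i\in G:\|x_i-w\|^2\le r,\ g_i\le\lambda\}\le\lambda e^{r}. \tag{5}$$

To see this, call the set $S$, suppose it is non-empty, and consider the first round that assigns one of its members. All of $S$ is unassigned at the start of that round, so the round's score is at least $|S|e^{-r}$. It is also at most $\lambda$.

Let $R$ bound the squared diameter of every region. Applying (5) with $w$ a point of $G$ and $r=R$ gives

$$\Pr\big(\log(|G|/g_X)\ge R+t\mid G\big)\le e^{-t}.$$

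Also $g_X\le|G|$. Thus the non-negative integers

$$U=\lfloor\|x_X-W\|^2\rfloor,\qquad V=\lfloor\log(|G|/g_X)\rfloor$$

have means at most $D$ and $R+1$, respectively.

Given $(W,G,U,V)$, inequality (5) confines $X$ to at most $|G|e^{U+1-V}$ values. Therefore

$$H(X\mid W,G,U,V)\le\mathbb E\log g_X+D+2.$$

A non-negative integer variable of mean $\mu$ has entropy at most $1+\log(1+\mu)$. Apply this to $U$ and $V$ in

$$H(X\mid W)\le H(X\mid W,G,U,V)+H(G\mid W)+H(U)+H(V).$$

Together with (3) and (4), this yields

$$\mathcal L(\Theta)\le\Lambda+5+H(G\mid W)+\log(1+D)+\log(2+R). \tag{6}$$

**The case $B\le d$**: There is one region, so $H(G\mid W)=0$ and we can take $R=4B$. Since $Z_i\ge Ne^{-2B}$ and $H(X\mid W)\le\log N$, inequality (4) gives $D\le2B+\Lambda+\log2$. As $\Lambda\le B/4$, the claim follows from (6).

**The case $B>d$**: We can take $R=d^5$. To bound $D$, let $Y=x_X+g$ with $g$ an independent standard Gaussian. Comparing with the reference law $\mathcal N(W,I_d)$ gives $I(X;Y\mid W)\le D/2$.

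Let $X'$ be a conditionally independent copy of $X$ given $(W,Y)$. Then $\frac12\mathbb E\|x_X-x_{X'}\|^2$ is the mean conditional variance of $x_X$, which is at most $\mathbb E\|x_X-Y\|^2=d$. The Gibbs variational inequality gives

$$\mathbb E\log Z_X\ge H(X'\mid X)-d\ge H(X\mid W,Y)-d\ge H(X\mid W)-D/2-d.$$

Combining this with (4) yields $D\le2(d+\Lambda+\log2)\le5d$.

Finally, let $K\in\mathbb Z^d$ be the difference between the grid indices of $x_X$ and $W$. For a fixed shift, $(K,W)$ determines $G$. Comparing with the law proportional to $(2d)^{-\|k\|_1}$ gives

$$H(G\mid W)\le H(K)\le\log(2d)\,\mathbb E\|K\|_1+2.$$

The law of $(X,W)$ does not depend on the shift. Averaged over the shift,

$$\mathbb E\|K\|_1=\frac{\mathbb E\|x_X-W\|_1}{d^2}\le\frac{\sqrt{dD}}{d^2}\le\frac{\sqrt5}d.$$

By Markov's inequality, $H(G\mid W)\le11$ with probability at least $3/4$. Now (6) gives $\mathcal L(\Theta)\le\Lambda+O(\log(2+d))$, with total success probability at least $1/2$. ∎

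### D.4 Theorem 3.3: The Lower Bound

Here we use the logits $s_{ij}=x_i^Tx_j$.

**Lemma D.1 (Mean-Field Bound).** *For a tied head of scale $B$, every stochastic $\Theta$ of overlap at most $M$ satisfies*

$$\mathcal L(\Theta)\ge\frac1N\sum_i\log Z_i-\Phi-\log M,\qquad \Phi=\max_{\|w\|^2\le B}\Big[\log\sum_je^{2w^Tx_j}-\|w\|^2\Big].$$

*Proof.* Write $\Theta=\sum_wu_wv_w^T$ and define

$$\Pr(X=i,W=w,Y=j)=u_w(i)v_w(j)/N.$$

Then $X$ is uniform, $X$ and $Y$ are independent given $W$, and $H(W\mid X),H(W\mid Y)\le\log M$. Moreover,

$$\mathcal L(\Theta)=\mathbb E\log Z_X-\mathbb E\,x_X^Tx_Y-H(Y\mid X).$$

We have $H(Y\mid X)\le H(Y\mid W)+\log M$. Since $H(Y)\le\log N=H(X)$, we also have

$$H(Y\mid X)\le H(X\mid Y)\le H(X\mid W)+\log M.$$

Let $\mu_W$ and $\mu'_W$ be the conditional means of $x_X$ and $x_Y$. Then

$$\mathbb E\,x_X^Tx_Y=\mathbb E\,\mu_W^T\mu_W'\le\tfrac12\mathbb E\|\mu_W\|^2+\tfrac12\mathbb E\|\mu'_W\|^2.$$

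Any distribution $p$ on the tokens, with mean vector $\mu$, satisfies

$$H(p)+\|\mu\|^2=H(p)+\sum_jp_j\,2\mu^Tx_j-\|\mu\|^2\le\Phi$$

by the Gibbs inequality. Average the two bounds on $H(Y\mid X)$ and apply this last inequality to the conditional laws of $X$ and $Y$ given $W$. ∎

**Choice of parameters**: Put

$$\beta=\min\{B,d^2\},\qquad n=\min\{d-4,\lfloor3\beta/2\rfloor\}.$$

If $n<1$, then $\Lambda(B,d)\le2$ and there is nothing to prove. Assume $n\ge1$.

Since $\log a\ge-2(1-a)$ on $[1/2,1]$, formula (2) gives $\Lambda(d^2,d)\ge\frac d2\log2-\frac12$. Also, $\Lambda(\beta,\cdot)$ is $\frac{\log 2}2$-Lipschitz and is constant beyond $3\beta/2$. Hence

$$\Lambda(\beta,n)\ge\Lambda(B,d)-2,\qquad\log(2+\beta+n)=O\big(\log(2+\min\{B,d\})\big). \tag{7}$$

It suffices to build a head of scale $\beta$ in $\mathbb R^{n+3}$. Appending a constant coordinate $\sqrt{B-\beta}$, and then zeros, does not change its Softmax matrix.

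**The uniform sphere**: Let $x$ be uniform on the sphere of radius $\sqrt\beta$ in $\mathbb R^{n+3}$, and put $\psi(u)=\log\mathbb Ee^{u^Tx}$. The cosine $t$ of the angle between $x$ and a fixed vector has density $\kappa(1-t^2)^{n/2}$ on $[-1,1]$, with $1/2\le\kappa\le\sqrt n$. Consequently, for every $w$,

$$\begin{aligned}\psi(2w)-\|w\|^2&\le\log(2\sqrt n)+\max_{|t|<1}\Big[\beta t^2+\frac n2\log(1-t^2)\Big]\\&\le\log(2\sqrt n)+\beta-\frac n2+\frac n2\log\frac n{2\beta}.\end{aligned} \tag{8}$$

Let $a\in(0,1)$ solve $\beta(1-a^2)=na$. Since $\beta\ge2n/3$, we have $a\ge1/2$. Integrating over $t\in[a-\frac1{\beta+2},a]$ shows that, for $\|u\|^2=\beta$,

$$\psi(u)\ge\beta a+\frac n2\log(1-a^2)-1-\log(2\beta+4). \tag{9}$$

Up to $O(\log(2+\beta+n))$, the right side of (9) minus that of (8) is

$$\frac n2\log\frac{2\beta(1-a^2)}n+\frac n2-\beta(1-a)=\frac n2\log(2a)+\frac{\beta(1-a)^2}{2a}\ge\Lambda(\beta,n).$$

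**Discretization**: Draw $N=\lceil8e^{4\beta}(1+4\beta)^{n+3}\rceil$ independent points from the sphere. For $\|u\|\le2\sqrt\beta$, the variable $e^{u^Tx}$ has mean at least $1$ and variance at most $e^{4\beta}$. Its empirical mean thus has relative error above $1/2$ with probability at most $4e^{4\beta}/N$.

This ball of vectors $u$ has a $\beta^{-1/2}$-net of size at most $(1+4\beta)^{n+3}$, and both the true and the empirical log-moment functions are $\sqrt\beta$-Lipschitz. So some sample satisfies

$$\Big|\log\Big(\frac1N\sum_je^{u^Tx_j}\Big)-\psi(u)\Big|\le3\quad\text{for all }\|u\|\le2\sqrt\beta.$$

For this head, Lemma D.1 gives

$$\mathcal L(\Theta)\ge\Lambda(\beta,n)-\log M-O(\log(2+\beta+n)).$$

By Proposition 2.4 we may take $M=m(1+2b\log N)$, also after rescaling. Since $\log\log N=O(\log(2+\beta+n))$, the theorem follows from (7). ∎

**An explicit example**: Let $v_1,v_2,v_3\in\mathbb R^2$ be a centered equilateral triple with $\|v_l\|^2=\frac43\log2$. Take as tokens all $N=3^n$ concatenations of $n$ of them. Then $B=\frac43n\log2$ and $Z_i=(3\cdot2^{1/3})^n$.

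By [23], the uniform law maximizes $H(p)+\frac J2\sum_lp_l^2$ over laws on three points whenever $0<J\le4\log2$. Since

$$\Big\|\sum_lp_lv_l\Big\|^2=2\log2\Big(\sum_lp_l^2-\frac13\Big),$$

the Gibbs variational formula gives $\max_w[\log\sum_le^{2w^Tv_l}-\|w\|^2]=\log3$. The expression defining $\Phi$ is a sum over the $n$ factors, so $\Phi=n\log3$. Lemma D.1 now gives $\mathcal L(\Theta)\ge B/4-\log M$.

### D.5 Theorem 3.4(a): Sufficiency

We obtain error $8\epsilon$; replacing $\epsilon$ by $\epsilon/8$ gives the statement. By appending one coordinate used only by queries and one used only by keys, we may assume $\|q_i\|^2=\|k_j\|^2=B$.

**A mixture of rectangles**: Let $\gamma$ be the standard Gaussian measure. For a pair $(i,j)$, define

$$Q_{ij}(dw,ds,dt)=e^{s+t-B-s_{ij}}\,\mathbf 1[q_i^Tw\ge s]\,\mathbf 1[k_j^Tw\ge t]\;\gamma(dw)\,ds\,dt.$$

This is a probability measure, because $\int e^{(q_i+k_j)^Tw}\gamma(dw)=e^{B+s_{ij}}$. Under it, $w\sim\mathcal N(q_i+k_j,I)$. Each of $s$ and $t$ has the law of $B+s_{ij}+\sqrt B\,g-E$, with $g$ standard normal and $E$ standard exponential. Set

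$$\Delta=\sqrt{2B\log(4/\epsilon)}+\log(2/\epsilon).$$

Call $(w,s,t)$ *typical for $(i,j)$* if $s$ and $t$ are both within $\Delta$ of $B+s_{ij}$. This event has $Q_{ij}$-probability at least $1-2\epsilon$ and implies $|s-t|\le2\Delta$.

**Sampling**: Put $z_i=\epsilon\lceil\epsilon^{-1}\log Z_i\rceil$. These numbers take $n_z\le2B/\epsilon+2$ values. For each value $z$, draw an independent Poisson process on the band $|s-t|\le2\Delta$ with intensity

$$\epsilon^{-2}e^{(s+t)/2+\Delta}\,\gamma(dw)\,ds\,dt.$$

To each point attach the rectangle $I\times J$ and the weight $\omega$ given by

$$I=\{i:z_i=z,\ q_i^Tw\ge s\},\quad J=\{j:k_j^Tw\ge t\},\quad\omega=\epsilon^2e^{(s+t)/2-B-\Delta}.$$

Let $S_{ij}$ be the total weight of the rectangles containing $(i,j)$. For these rectangles, weight times intensity equals $e^{s_{ij}}Q_{ij}$ on the band.

Typical points have $\omega\le\epsilon^2e^{s_{ij}}$. Their total weight therefore has mean between $(1-2\epsilon)e^{s_{ij}}$ and $e^{s_{ij}}$, and variance at most $\epsilon^2e^{2s_{ij}}$. The other points have mean total weight at most $2\epsilon e^{s_{ij}}$. Hence

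$$\mathbb E|S_{ij}-e^{s_{ij}}|\le5\epsilon e^{s_{ij}},\qquad\mathbb ES_{ij}\le e^{s_{ij}}.$$

**Packing**: We have

$$\int e^s\,\gamma\{w:q_i^Tw\ge s\}\,ds=e^{B/2},$$

and likewise for keys. So the expected number of rectangles with a given token in $I\cup J$ is at most

$$\mu=8n_z\Delta\,\epsilon^{-2}e^{B/2+2\Delta}.$$

Color the rectangles independently and uniformly with $m=\lceil\mu/\epsilon\rceil$ colors. Delete a token from a rectangle whenever it also belongs to another rectangle of the same color, using the original memberships.

By the Mecke formula [24], the other points seen from a point of a Poisson process form a copy of that process. A rectangle containing $(i,j)$ thus loses $i$ or $j$ with probability at most $2\mu/m\le2\epsilon$. The remaining weight $\tilde S_{ij}$ satisfies $\mathbb E|\tilde S_{ij}-e^{s_{ij}}|\le7\epsilon e^{s_{ij}}$.

Set $\Theta_{ij}=e^{-z_i}\tilde S_{ij}$. Since $e^{-\epsilon}\le Z_ie^{-z_i}\le1$, we get $\mathbb E|\Theta_{ij}-P_{ij}|\le8\epsilon P_{ij}$. So some outcome has $\mathrm{err}(\Theta)\le8\epsilon$.

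Each color contributes a sum of constant rectangles whose sets $I\cup J$ are disjoint. Make each $I\cup J$ a node with children $I\setminus J$ and $J$, and split $J$ into $I\cap J$ and $J\setminus I$, omitting empty sets. The color's matrix is hierarchical for any binary completion of this forest. Finally, $\log m=B/2+O(\Delta+\log(B/\epsilon))$, as required. ∎

### D.6 Theorem 3.4(b): Necessity

We use two-function hypercontractivity [22]: if $(x,y)$ are $\tau$-correlated uniform points of $\{\pm1\}^d$, with $0\le\tau\le1$, then

$$\mathbb Ef(x)g(y)\le\|f\|_{1+\tau}\|g\|_{1+\tau}.$$

Let $d=\lceil B^{4/3}\rceil$, $\rho=B/d$ and $\sigma=B/\sqrt d$. The tokens are the points of $\{\pm\sqrt\rho\}^d$, so $Z_i=N(\cosh\rho)^d$. Under the law $P_{ij}/N$, the logit has variance at most $\sigma^2$ and mean

$$B\tanh\rho\in[\sigma^2(1-\rho^2/3),\ \sigma^2].$$

By Chebyshev's inequality, the set

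$$\mathcal E=\{(i,j):\sigma^2(1-\rho^2/3)-4\sigma\le s_{ij}\le\sigma^2+4\sigma\}$$

has probability at least $15/16$. Define $L$ by

$$\log L=\frac B2\Big(1-\frac{\rho^2}3\Big)-\frac{15}4\sqrt d=\frac B2-O(B^{2/3}).$$

We may assume $L\ge1$, since otherwise the claim is trivial.

Suppose $\Theta$ has overlap at most $M$ and $\mathrm{err}(\Theta)\le1/2$. Write

$$\Theta=\sum_w\frac{\alpha_w}Nf_wg_w^T,$$

where each $f_w,g_w\ge0$ has mean $1$. Then $\sum_w\alpha_w\le3/2$. Let $\mathcal H$ be the union over $w$ of the sets

$$\{f_w>L\}\times\operatorname{supp}g_w\quad\text{and}\quad\operatorname{supp}f_w\times\{g_w>L\}.$$

Markov's inequality and the overlap bound give $|\mathcal H|\le2MN^2/L$.

Outside $\mathcal H$, we may replace $f_w$ and $g_w$ by $\tilde f_w=f_w\mathbf 1[f_w\le L]$ and $\tilde g_w=g_w\mathbf 1[g_w\le L]$. With $\tau=\tanh(d^{-1/2})$, both have $(1+\tau)$-norm at most $L^{\tau}$. Hypercontractivity gives

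$$\frac1{N^2}\sum_{i,j}\tilde f_w(i)\tilde g_w(j)e^{s_{ij}/\sigma}\le\cosh^d(d^{-1/2})\,L^{2\tau}\le e^{1/2}L^{2/\sqrt d}.$$

On $\mathcal E$ we have $s_{ij}/\sigma\ge\sigma(1-\rho^2/3)-4$. By the choice of $L$,

$$\frac1N\sum_{\mathcal E\setminus\mathcal H}\Theta_{ij}\le\frac32e^{-3}.$$

Therefore

$$\frac13\le\frac{15}{16}-\frac12-\frac32e^{-3}\le\frac1N\sum_{\mathcal E\cap\mathcal H}P_{ij}\le\frac{2M}L\,e^{\sigma^2+4\sigma}.$$

Since $\sigma^2\le B^{2/3}$, we get $\log M\ge B/2-O(B^{2/3})$. By Proposition 2.4 we may take $M=m(1+2bd\log2)$, which completes the proof. ∎

### D.7 Proposition 3.5: Untying and Masking

**Part (a)**: For the untied example, place the keys on a regular $N$-gon and set $q_i=k_{i+1}$ cyclically. For the masked example, place tied tokens along a short arc with strictly decreasing gaps. As $B\to\infty$, $P$ tends to a zero-one matrix $\Pi$. In the first case $\Pi$ is the cyclic shift. In the second it sends $i$ to $i+1$ for $i<N$, and $N$ to $N-1$.

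Suppose the optimal loss stays bounded along a sequence $B\to\infty$. Then the optimal matrices converge to $\Pi$. There are finitely many hierarchies, so $\Pi$ is hierarchical for one of them. Since $N>b$, that hierarchy has a node $A$ with $2\le|A|<N$.

No row outside $A$ can point into $A$, because it would contain $|A|$ ones. This rules out the cyclic shift. In the masked example it forces $A=\{1,\dots,j\}$ with $2\le j<N$. Row $j$ points to $j+1$, so row $1$ must do so too, a contradiction.

**Part (b)**: The spherical head of Appendix D.4 has $P_{ii}\le e^{2\beta}/N\le1/2$. Masking lowers each $\log Z_i$, and hence the loss of any matrix with zero diagonal, by at most $\log2$. This transfers the lower bound.

For the upper bound, fix $B$ and $d$. The number of regions is then bounded. Since a token's score is at most the size of its cluster, (5) shows that only $O(\sqrt N)$ tokens lie in clusters of size below $\sqrt N$.

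Pool these tokens with two tokens from a large cluster, and let every token attend uniformly to the other members of its cluster. Each pooled row has loss at most $\log N+2B$. Since the logits are bounded, the loss of every other row changes by $o(1)$, uniformly over the rows. The mean loss therefore increases by $o(1)$. ∎

## E Limitations

The exact KL law concerns tied heads and hierarchies chosen from the token vectors. It gives no upper bound for a prescribed hierarchy, such as sentences and paragraphs. We do not treat causal masks or the propagation of errors through layers.

All results are worst-case, and trained heads may be much easier to approximate. The constants in the lower-order terms are not optimized and may dominate at practical head sizes. Algorithm 1 takes polynomial but super-quadratic time, so it does not by itself speed up inference.
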